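# LOSS OF STABLE PATHS IN STRICTLY CONCAVE CONTROL PROBLEMS: ONE MODEL WITH CHAOS AT EVERY DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Discrete time infinite horizon problems are known to have stable paths under mild discounting if, in addition to some regularity hypotheses, the Hessian of the Hamiltonian is negative definite at the undiscounted steady state. It is shown that the conclusion can fail completely when definiteness is lost at this one point only. A single problem with a bounded five-dimensional state space, linear dynamics and a rational, strictly concave objective function is constructed whose optimal policy is chaotic for every discount factor $\beta\in(0,1)$. Almost no optimal path converges, and both the topological entropy and, on an open set of initial states, the largest Lyapunov exponent are at least $c(1-\beta)$ with $c>0$. For smooth strictly concave problems with three state variables, the set of discount factors with exponentially stable paths can be any open subset of $(0,1)$.

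*Key words and phrases.* Optimal control; infinite horizon; discount; stable path; turnpike; chaos.

## 1. Introduction

Optimal growth theory has two kinds of results on mild discounting. Turnpike theorems fix the model and prove that optimal paths converge once the discount factor is close enough to 1 [15], [3]. Indeterminacy theorems construct models with chaotic optimal paths [2], and can do so for discount factors arbitrarily close to 1 [12], [13], [10]. The two are compatible because, in the latter, the model changes with the discount factor. This paper asks whether it has to.

Let $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ be open, $f:X\times U\to\mathbb R$ and $F:X\times U\to X$. By $(\mathbf U_\beta)$ we denote the problem of maximizing

$$\sum_{t=0}^\infty\beta^tf(x_t,u_t)\quad\text{subject to}\quad x_{t+1}=F(x_t,u_t),\quad u_t\in U,\tag{1}$$

for given $x_0\in X$. Its Hamiltonian is $H=f+\beta\psi^TF$. Brunovský and Zákopčan [3] prove that, for $\beta$ near 1, stable paths exist locally and are approximated by the linear-quadratic truncation. Their hypotheses concern the case $\beta=1$:

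**Q1:** $D_xF$ is nonsingular.

**Q2:** There is a triple $(\bar x_1,\bar u_1,\bar\psi_1)$ at which $F=\bar x_1$, $D_uH=0$ and $D_x^TH=\bar\psi_1$.

**Q3:** The Hessian of $H$ in $(x,u)$ is negative definite at this triple.

**Q4:** The pair $(A_1,B_1)$ is controllable.

**Q5:** $A_1-B_1R_1^{-1}Q_1$ is nonsingular.

Here $A_1,B_1,Q_1,R_1$ are the values of $D_xF$, $D_uF$, $D^2_{ux}H$, $D^2_{uu}H$ at the triple. It is remarked in [3, Section 5] that economic examples usually have only a semidefinite Hessian. We therefore consider the following substitute for **Q3**.

**Q3′:** $X$ and $U$ are convex, $F$ is linear, $R_1$ is negative definite, and $D^2f$ is negative definite at every point of $X\times U$ except $(\bar x_1,\bar u_1)$.

Under **Q3′** the Hessian of $H$ equals $D^2f$, and $f$ is strictly concave. One might expect stable paths to survive. We show instead that one problem satisfying **Q1**, **Q2**, **Q3′**, **Q4**, **Q5** can be chaotic for all $\beta\in(0,1)$ simultaneously. The idea is to prescribe the value functions for all discount factors at once and to build the cost from the upper envelope of their Bellman residuals. Optimality is then an algebraic identity, and the main work is to prove concavity.

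In Section 2 we define the problems and solve them exactly. In Section 3 we verify the hypotheses. Section 4 contains the main results, Theorems 4.1–4.3. Their relation to earlier work is discussed in Section 5.

## 2. The problems and their optimal paths

We write $x=(s,y)\in\mathbb R\times\mathbb R^N$, so that $n=N+1$, and put $\varepsilon=1-\beta$. A prime denotes the value in the next period, and $w=y'-y$.

Let $p\ge4$ be even. A homogeneous polynomial $V$ of degree $p+2$ on $\mathbb R^N$ will be called *admissible* if $V(y)>0$ for $y\ne0$ and

$$\tfrac14q^2I+qD^2V(y)+D^2\big(\tfrac12|\nabla V|^2\big)(y)\ \ge\ \big(\tfrac1{16}q^2+\tfrac12|y|^{2p}\big)I\tag{2}$$

for all $q\in\mathbb R$ and $y\in\mathbb R^N$.

**Proposition 2.1.** *All homogeneous polynomials of degree $p+2$ sufficiently close to $V_0(y)=|y|^{p+2}/(p+2)$ are admissible.*

*Proof.* Put $\tau=|y|^p$. For $V=V_0$ the eigenvalues of the left side of (2) are among the numbers

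$$\tfrac14q^2+q\tau+(p+1)\tau^2,\qquad \tfrac14q^2+(p+1)q\tau+(p+1)(2p+1)\tau^2 .$$

Since $|qb|\le\frac16q^2+\frac32b^2$ for all $b$, both are at least $\frac1{12}q^2+\tau^2$. A small change of $V$ changes the matrix by at most a small multiple of $q^2+\tau^2$, and it preserves positivity of $V$. ∎

The data of our problem are chosen in the following order:

1. a sufficiently small absolute constant $\mu\in(0,\frac1{32}]$;
2. an admissible polynomial $V$;
3. a sufficiently small $\eta>0$;
4. a $C^\infty$ function $\Gamma$ from $[-1,2]$ to the $N\times N$ matrices, with sufficiently small $C^2$ norm.

All statements of Sections 2 and 3 are made under this convention. None of the choices depends on $\beta$.

Let $\mathcal I=(-\frac14,\frac54)$ and

$$X=U=\mathcal I\times\{|y|<\eta\},\qquad F(x,u)=\tfrac1{20}(x+19u).\tag{3}$$

Define

$$W(x)=s+\tfrac\mu2s^2(1+|y|^2)+V(y),\qquad Z(x)=1+2\mu s-\tfrac12|y|^2,$$

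$$S(x,x')=W(x')+\tfrac12\big(Z(x')-Z(x)\big),\qquad \sigma(x,x')=\frac{S(x,x')}{Z(x')}.$$

On the closure of $X\times X$ we have $Z\ge\frac12$ and $\sigma=s'+O(\mu+\eta^2)\in[-\frac12,\frac32]$. The objective function is $f(x,u)=-\ell(x,F(x,u))$, where

$$\ell(x,x')=W(x)-W(x')+\tfrac12Z(x')\sigma^2+\tfrac12(1+|y|^2)\,\big|w+\nabla V(y)-\sigma\Gamma(\sigma)y\big|^2.\tag{4}$$

It is bounded and $C^\infty$, and it is rational if $\Gamma$ is constant.

Denote $C_\varepsilon=W-\frac\varepsilon2Z$. Then

$$C_\varepsilon(x)-\beta C_\varepsilon(x')=W(x)-W(x')+\varepsilon S-\tfrac12\varepsilon^2Z(x').$$

The first three terms of (4) are the maximum of this expression over $\varepsilon\in\mathbb R$. Completing the square we obtain, for every $\beta$,

$$\begin{aligned}\ell(x,x')={}&C_\varepsilon(x)-\beta C_\varepsilon(x')+\tfrac12Z(x')(\sigma-\varepsilon)^2\\&+\tfrac12(1+|y|^2)\big|w+\nabla V(y)-\sigma\Gamma(\sigma)y\big|^2.\end{aligned}\tag{5}$$

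**Proposition 2.2.** *Let $\beta\in(0,1)$. For every $x\in X$ the equations*

$$y'=y+\varepsilon\Gamma(\varepsilon)y-\nabla V(y),\qquad\sigma(x,x')=\varepsilon\tag{6}$$

*have a unique solution $x'=T_\beta(x)\in X$. The map $T_\beta$ is smooth, has a bounded derivative and satisfies*

$$|s'-\varepsilon|<\tfrac18,\qquad 0<\partial s'/\partial s\le\tfrac12,\qquad |y'|\ge\tfrac12|y|.\tag{7}$$

*For every $x_0\in X$ the problem $(\mathbf U_\beta)$ has a unique optimal control. Its response satisfies $x_{t+1}=T_\beta(x_t)$, and the optimal value is $-C_\varepsilon(x_0)$.*

*Proof.* By Euler's identity, $y\cdot\nabla V=(p+2)V$ is bounded below by a positive multiple of $|y|^{p+2}$. Also $\nabla V=O(|y|^{p+1})$. Hence there is $c_1>0$ such that, for $|y|<\eta$ and $1\le\tau\le2$,

$$\big|y+\tau(\varepsilon\Gamma(\varepsilon)y-\nabla V(y))\big|\le\big(1-c_1|y|^p+2\varepsilon\|\Gamma(\varepsilon)\|\big)|y|.\tag{8}$$

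Let $2\|\Gamma\|\le c_1(\eta/2)^p\le1$. Considering $|y|\ge\eta/2$ and $|y|<\eta/2$ separately, we see that the right side of (8) is less than $\eta$. For $\tau=1$ this gives $|y'|<\eta$. The last inequality in (7) holds because $\eta$ and $\Gamma$ are small.

The second equation in (6) reads $\Theta:=S-\varepsilon Z(x')=0$. Uniformly in all variables,

$$\Theta=s'-\varepsilon+O(\mu+\eta^2),\qquad \partial_{s'}\Theta=1+O(\mu),\qquad\partial_s\Theta=-\mu.$$

So it has exactly one root $s'\in\mathcal I$. The remaining assertions on $T_\beta$ follow from these estimates and the implicit function theorem.

The control leading from $x$ to $T_\beta(x)$ is $u=(20x'-x)/19$. Its first component lies in $\mathcal I$ by (7). Its second component has norm less than $\eta$ by (8) with $\tau=20/19$. Thus the orbits of $T_\beta$ are feasible.

Finally, multiply (5) by $\beta^t$ and sum along any feasible path. Since $C_\varepsilon$ is bounded, we get $\sum\beta^t\ell(x_t,x_{t+1})\ge C_\varepsilon(x_0)$. Equality holds if and only if (6) holds in every period. ∎

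**Corollary 2.1.** *The map $T_\beta$ has exactly one fixed point of the form $\bar x_\beta=(\bar s_\beta,0)$.*

(a) *An optimal path converges, or converges exponentially, to $\bar x_\beta$ if and only if $y_t$ does so to $0$.*

(b) *If $y=0$ is the only solution of $\varepsilon\Gamma(\varepsilon)y=\nabla V(y)$ in $\mathbb R^N$, then $\bar x_\beta$ is the only optimal steady state.*

(c) *If, in addition, $|y+\varepsilon\Gamma(\varepsilon)y|>|y|$ for all $y\neq0$, then no optimal path with $y_0\ne0$ converges.*

*Proof.* By (7), for $y=0$ the map $s\mapsto s'$ is a contraction of $\mathcal I$ into $[-\frac18,\frac98]$. This gives $\bar s_\beta$. Along any optimal path $|s_{t+1}-\bar s_\beta|\le\frac12|s_t-\bar s_\beta|+C|y_t|$, which proves (a). Part (b) follows from (6).

In (c), the only possible limit of $y_t$ is $0$. But $y_t\ne0$ for all $t$ by (7), and $|y'|>|y|$ for all small $y\ne0$. ∎

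## 3. Concavity of the objective function

In this section we regard $\ell$ as a function of $y$ and $z=(s,s',w)$, which is a linear change of variables. Second derivatives are written as quadratic forms in the increments $dz$, $dy$. We denote

$$\rho=|z|+|y|^p,\qquad \mathcal N=|dz|^2+\rho^2|dy|^2,\qquad q=(1+\mu)s'-\mu s.$$

Our aim is the estimate

$$D^2\ell\ge c\,\mathcal N\quad\text{for some }c>0.\tag{9}$$

Assign weight $1$ to the coordinates of $y$ and weight $p$ to those of $z$. By $[k]$ we denote an analytic function whose Taylor series at the origin contains only monomials of weight at least $k$. Near the origin such a function is $O(\rho^{k/p})$. Differentiation lowers the weight by $1$ or by $p$, so

$$D_z^iD_y^j[k]=O\big(\rho^{(k-ip-j)/p}\big).\tag{10}$$

**Proposition 3.1.** *For $\Gamma=0$, estimate (9) holds in a neighborhood of the origin.*

*Proof.* Since $p\ge4$, we have

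$$S=q-\tfrac12y\cdot w+V(y)+[2p],\qquad 1/Z(x')=1+\tfrac12|y|^2+[4].$$

The three parts of (4) therefore expand as

$$\begin{aligned}W(x)-W(x')&=s-s'+\tfrac\mu2(s^2-s'^2)(1+|y|^2)-w\cdot\nabla V+[2p+3],\\ \tfrac12Z(x')\sigma^2&=\tfrac12q^2-\tfrac12q\,y\cdot w+\tfrac18(y\cdot w)^2+qV+\tfrac14q^2|y|^2+[2p+3],\\ \tfrac12(1+|y|^2)|w+\nabla V|^2&=\tfrac12(1+|y|^2)|w|^2+w\cdot\nabla V+\tfrac12|\nabla V|^2+[2p+3],\end{aligned}$$

with $V$ and $\nabla V$ evaluated at $y$. The terms $w\cdot\nabla V$ cancel. Hence $\ell=s-s'+\ell_0+\ell_1+\ell_2+[2p+3]$, where

$$\begin{aligned}\ell_0&=\tfrac12\big(q^2+\mu(s^2-s'^2)+|w|^2\big),\qquad\ell_1=-\tfrac12q\,y\cdot w,\\ \ell_2&=\tfrac12\big(\tfrac12q^2+\mu(s^2-s'^2)+|w|^2\big)|y|^2+\tfrac18(y\cdot w)^2+qV+\tfrac12|\nabla V|^2 .\end{aligned}\tag{11}$$

The polynomial $\ell_k$ has weight $2p+k$, and $D^2_{yy}\ell_1=0$. By (10),

$$D^2\ell=\mathcal Q+O(\rho^{1/p})\,\mathcal N,\qquad\mathcal Q=D^2_{zz}\ell_0(dz,dz)+2D^2_{zy}\ell_1(dz,dy)+D^2_{yy}\ell_2(dy,dy).$$

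It suffices to prove $\mathcal Q\ge c\,\mathcal N$. Let $M$ be the matrix on the left side of (2). Completing two squares gives

$$\begin{aligned}\mathcal Q={}&(dq-\tfrac12w\cdot dy)^2+\mu(ds^2-ds'^2)+|dw-\tfrac12q\,dy|^2\\&+\big(\mu(s^2-s'^2)+|w|^2\big)|dy|^2+dy^TM\,dy.\end{aligned}$$

The first square is at least $\frac12dq^2-\frac14|w|^2|dy|^2$. Put $\nu=\mu/(1+\mu)\le\frac1{32}$. Since $s'=(1-\nu)q+\nu s$, convexity of the square yields $\mu(s^2-s'^2)\ge\nu(s^2-q^2)$. The same inequality holds for the increments. Using (2) we obtain

$$\begin{aligned}\mathcal Q\ge{}&(\tfrac12-\nu)dq^2+\nu\,ds^2+|dw-\tfrac12q\,dy|^2\\&+\big(\tfrac1{32}q^2+\nu s^2+\tfrac34|w|^2+\tfrac12|y|^{2p}\big)|dy|^2.\end{aligned}$$

Now $(s,q,w)$ are linear coordinates for $z$, and $|dw|^2\le2|dw-\frac12q\,dy|^2+\frac12q^2|dy|^2$. Therefore $\mathcal Q\ge c\,\mathcal N$. ∎

**Proposition 3.2.** *For $\Gamma=0$, estimate (9) holds on $X\times X$.*

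*Proof.* We show that $D^2\ell$ is positive definite at all points with $y=y'=0$ and $(s,s')\in\overline{\mathcal I}^{\,2}\setminus\{0\}$. Proposition 3.1 and compactness then give (9) for small $\eta$.

Expansion in $y$ and $y'$ yields

$$\ell=\ell^*(s,s')+\tfrac12\big(K|y|^2-L|y'|^2+|y'-y|^2\big)+O(|y|^4+|y'|^4),$$

where

$$\sigma_0=\frac{q+\frac\mu2s'^2}{1+2\mu s'},\qquad \ell^*=s-s'+\tfrac\mu2(s^2-s'^2)+\tfrac12(1+2\mu s')\sigma_0^2,$$

$$K=\tfrac12\sigma_0+\mu s^2,\qquad L=(1-\sigma_0)\big(\tfrac12\sigma_0+\mu s'^2\big).$$

At the points in question the Hessian thus splits into two blocks. The block in $(s,s')$ is positive definite for small $\mu$, because $\ell^*_{ss}\ge\mu$, $\ell^*_{ss'}=O(\mu)$ and $\ell^*_{s's'}=1+O(\mu)$.

Since $1+K>0$, the block in $(y,y')$ is positive definite if $\Delta=(1+K)(1-L)-1$ is positive. One computes

$$\Delta=\tfrac14\sigma_0^2(1+\sigma_0)+\mu s^2(1-L)-\mu s'^2(1-\sigma_0)(1+\tfrac12\sigma_0).$$

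Here $\sigma_0\ge-\frac12$, $L\le\frac18+O(\mu)\le\frac14$ and $(1-\sigma_0)(1+\frac12\sigma_0)\le\frac98$. Moreover $|\sigma_0-s'|\le C\mu(|s|+|s'|)$ with an absolute constant $C$. For $C\mu\le\frac12$ this implies $s'^2\le8\sigma_0^2+8C^2\mu^2s^2$. Hence

$$\Delta\ge(\tfrac18-9\mu)\sigma_0^2+\mu(\tfrac34-9C^2\mu^2)s^2.$$

For small $\mu$ this is positive unless $\sigma_0=s=0$, that is, unless $s=s'=0$. ∎

**Theorem 3.1.** *The problem (3), (4) satisfies* **Q1**, **Q2**, **Q3′**, **Q4** *and* **Q5**, *with $(\bar x_1,\bar u_1)=(0,0)$.*

*Proof.* We first extend (9) to small $\Gamma$. The terms of (4) containing $\Gamma$ form a linear combination of products $b(\sigma)g$. Here $b$ is an entry of $\Gamma$ or of $\Gamma^T\Gamma$, and $g$ is one of the functions

$$(1+|y|^2)\,\sigma\,(w_k+\partial_kV)\,y_l=qw_ky_l+[2p+2],\qquad(1+|y|^2)\,\sigma^2y_ky_l=[2p+2].$$

By (10), $D_z^iD_y^jg=O(\rho^{2-i})$ for $i+j\le2$ near the origin, and hence on all of $X\times X$. By the Leibniz rule the same holds for $b(\sigma)g$, with a constant of order $\|\Gamma\|_{C^2}$. These terms thus change $D^2\ell$ by $O(\|\Gamma\|_{C^2})\,\mathcal N$, and (9) persists.

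The linear isomorphism $(x,u)\mapsto(x,F(x,u))$ maps $X\times U$ into $X\times X$. Consequently, $D^2f$ is negative definite outside the origin.

Hypotheses **Q1** and **Q4** hold because $A_1=\frac1{20}I$ and $B_1=\frac{19}{20}I$. The linear part of $\ell$ is $s-s'$, so **Q2** holds with $\bar\psi_1=(-1,0)$. By (11), at the origin

$$\ell_{x'x'}=\operatorname{diag}(1+\mu+\mu^2,\,I),\qquad\ell_{x'x}=-\operatorname{diag}(\mu+\mu^2,\,I).$$

Hence $R_1=-(\frac{19}{20})^2\ell_{x'x'}$ is negative definite, and $A_1-B_1R_1^{-1}Q_1=-\ell_{x'x'}^{-1}\ell_{x'x}$ is nonsingular. ∎

## 4. The optimal dynamics

The increment of $y$ in (6) is a linear term plus a gradient. We now show that this leaves room for arbitrarily complicated dynamics. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Fix an orientation preserving $C^\infty$ embedding $\varphi:\mathbb B\to\mathbb R^d$ and a number $\gamma>0$.

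The next proposition is a compactly supported form of the density of products of gradient flows, for which see Kazandjian, Mohsen and Pozzoli [7]. We include a proof of the form we need.

**Proposition 4.1.** *There is a $C^\infty$ function $\Phi(\theta,\xi)$, $\pi$-periodic in $\theta$ and vanishing for large $|\xi|$, such that the time $\pi$ map of $d\xi/d\theta=-\nabla_\xi\Phi$ is at distance less than $\gamma$ from $\varphi$ in $C^1(\mathbb B)$.*

*Proof.* By the disc theorem [5, Chapter 8], $\varphi$ extends to the time one map of a time dependent vector field with compact support in some open ball. All functions and fields below are compactly supported in this ball.

Let $\mathcal G$ be the closure, in the group of $C^1$ diffeomorphisms, of the subgroup generated by gradient flows. By the product formulas for the flows of a sum and of a commutator, the smooth fields whose flows lie in $\mathcal G$ form a Lie algebra. For all smooth functions $b,g$ it contains

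$$D^2g\,\nabla b=\tfrac12\big(\nabla(\nabla b\cdot\nabla g)+[\nabla b,\nabla g]\big).$$

If $g_2=\xi_k^2/2$ and $g_3=\xi_k^3/6$ near the support of $b$, then

$$D^2g_2\,\nabla(\xi_kb)-D^2g_3\,\nabla b=b\,e_k.$$

So the algebra contains all fields. Flows of time dependent fields are $C^1$ limits of products of autonomous flows, whence $\varphi\in\mathcal G$.

Finally, a product of time one maps of fields $-\nabla b_k$ is the time $\pi$ map for $\Phi=\sum_k\chi_k(\theta)b_k(\xi)$, where the $\chi_k$ have integral 1 and consecutive disjoint supports in $(0,\pi)$. We extend $\Phi$ periodically. ∎

From now on $d$ is even and $N=d+2$. We identify $\mathbb R^N$ with $\mathbb C\times\mathbb C^{d/2}$. Gradients and scalar products remain the real ones.

**Proposition 4.2.** *There are an even $p\ge4$, an admissible $V$ of degree $p+2$ and a $\delta>0$ such that the vector field*

$$G(\zeta)=(1+i\delta)\zeta-\nabla V(\zeta)\tag{12}$$

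*has the following properties.*

(a) *$G$ vanishes only at $0$, and $\zeta\cdot G(\zeta)<0$ for $|\zeta|\ge\frac32$.*

(b) *$G$ has a normally contracting invariant $C^1$ sphere $\Sigma=-\Sigma$ which attracts all nonzero trajectories.*

(c) *There is a $C^1$ embedding $j$ of a ball $\mathbb B'\supset\mathbb B$ into $\Sigma$, transversal to $G$, with the following property. For $\xi\in\mathbb B$, the trajectory of $j(\xi)$ next meets $\pm j(\mathbb B')$ at $-j(\tilde\varphi(\xi))$, where $\|\tilde\varphi-\varphi\|_{C^1(\mathbb B)}<\gamma$.*

*Proof.* Take $\Phi$ from Proposition 4.1. Let the interior of $\mathbb B'$ contain $\mathbb B$ and the $\xi$-support of $\Phi$. For small $\kappa>0$ introduce coordinates near a great circle of the unit sphere by

$$\omega=e^{i\theta}\big(\sqrt{1-\kappa^2|\xi|^2},\ \kappa\xi\big),\qquad\theta\in\mathbb R/2\pi\mathbb Z,\quad\xi\in\mathbb B'.$$

In these coordinates the field $i\omega$ is $\partial/\partial\theta$, the antipodal map is $\theta\mapsto\theta+\pi$, and the metric is

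$$d\theta^2+2\kappa^2(i\xi\cdot d\xi)\,d\theta+\kappa^2|d\xi|^2+\frac{\kappa^4(\xi\cdot d\xi)^2}{1-\kappa^2|\xi|^2}.$$

The function $P=\kappa^2\Phi(\theta,\xi)$, extended by zero, is smooth and even on the sphere. Its spherical gradient $\operatorname{grad}P$ has $\theta$-component $O(\kappa^2)$ and $\xi$-component $\nabla_\xi\Phi+O(\kappa^2)$, the estimates holding in $C^1$. Its length is $O(\kappa)$. We can therefore fix $\kappa$ so that

- $|\operatorname{grad}P|<\frac12$ on the sphere;
- for the field $Y=i\omega-\operatorname{grad}P$ we have $\dot\theta>0$, and the transition map from $\theta=0$ to $\theta=\pi$ is at distance less than $\gamma$ from $\varphi$ in $C^1(\mathbb B)$.

Both properties survive $C^2$-small changes of $P$. By Weierstrass approximation and symmetrization we may replace $P$ by an even polynomial. Multiplying its homogeneous parts by powers of $|\zeta|^2$, we make it homogeneous of an even degree $p+2\ge6$ without changing it on the sphere.

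Put $V=V_0+\delta P$. For small $\delta$ it is admissible by Proposition 2.1. In polar coordinates $\zeta=r\omega$ the equation $\dot\zeta=G(\zeta)$ reads

$$\dot r=r-r^{p+1}\big(1+\delta(p+2)P(\omega)\big),\qquad\dot\omega=\delta\big(i\omega-r^p\operatorname{grad}P(\omega)\big).\tag{13}$$

Let $\delta(p+2)|P|\le\frac12$ on the sphere. Then $\dot r<0$ for $r^p>2$, and $\dot\omega\ne0$ for $0<r^p\le2$. This proves (a).

For $\delta=0$ the unit sphere consists of equilibria with normal eigenvalue $-p$. By Fenichel's theorem [4], a compact normally contracting invariant manifold persists under $C^1$-small perturbations as a locally unique, $C^1$-close manifold of the same kind, which attracts a fixed neighborhood. We obtain $\Sigma=\{r=r_\delta(\omega)\}$ with $r_\delta\to1$ in $C^1$ as $\delta\to0$. It is symmetric because $G$ is odd. By (13), for small $\delta$ every nonzero trajectory enters the attracted neighborhood. This proves (b).

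On $\Sigma$ we have $\dot\omega/\delta=i\omega-r_\delta^p\operatorname{grad}P$, which tends to $Y$ in $C^1$. So (c) holds for small $\delta$, with $j(\xi)$ the point of $\Sigma$ having coordinates $(0,\xi)$. ∎

**Theorem 4.1.** *Let $d$ be even, let $\varphi$ and $\gamma$ be as above, and let $G$ be the field of Proposition 4.2. For every sufficiently small $a>0$ there is a problem with $n=d+3$ and rational $f$, satisfying* **Q1**, **Q2**, **Q3′**, **Q4**, **Q5**, *such that the following holds for every $\beta\in(0,1)$.*

(a) *With $h=a(1-\beta)$, the variable $\zeta_t=h^{-1/p}y_t$ satisfies*

$$\zeta_{t+1}=E_h(\zeta_t):=\zeta_t+hG(\zeta_t)\tag{14}$$

*along every optimal path.*

(b) *The optimal steady state is unique, and no optimal path with $y_0\ne0$ converges.*

*Proof.* Take the problem (3), (4) with $V$ from Proposition 4.2 and the constant $\Gamma=a(1+i\delta)$. The hypotheses hold by Theorem 3.1. Since $\nabla V$ is homogeneous of degree $p+1$, the first equation in (6) becomes (14). Part (b) follows from Proposition 4.2(a) and Corollary 2.1, because $|1+h(1+i\delta)|>1$. ∎

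Thus the discount factor determines only the scale of $y$ and the step of an Euler scheme. The step is less than $a$ for all $\beta$, which makes the next argument uniform.

**Theorem 4.2.** *There are a constant $c>0$ and a problem with $n=5$, bounded $X=U$, linear $F$ and rational, strictly concave $f$, satisfying* **Q1**, **Q2**, **Q3′**, **Q4**, **Q5**, *whose optimal policy $T_\beta$ has the following properties for every $\beta\in(0,1)$.*

(a) *The optimal steady state is unique, and no optimal path starting outside a fixed line segment converges.*

(b) *For all $x$ in a nonempty open subset of $X$, depending on $\beta$,*

$$\liminf_{t\to\infty}\frac1t\log\|DT_\beta^t(x)\|\ge c(1-\beta).$$

(c) *The topological entropy of $T_\beta$ on a compact forward invariant subset of $X$ is at least $c(1-\beta)$.*

*Proof.* By a hyperbolic attractor we mean a compact hyperbolic set with nonzero unstable bundle which is the intersection of the forward images of a trapping neighborhood. Having one is a $C^1$-open property. Plykin's example provides an orientation preserving embedding $\varphi$ of the two-dimensional disc into its interior with such an attractor. For both facts see [6, Chapters 17, 18].

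Apply Proposition 4.2 to this $\varphi$, with $\gamma$ so small that $\tilde\varphi$ has a hyperbolic attractor too. Take the problem of Theorem 4.1. Then (a) holds, and it remains to choose $a$.

Since $G$ is odd, its return map to the section $j(\mathbb B)$ is $\tilde\varphi^2$. Hence the flow on $\Sigma$ has a hyperbolic attractor $\Lambda$. As $\Sigma$ is normally contracting, $\Lambda$ is also a hyperbolic attractor of the flow $G^t$ in $\mathbb R^4$. Taking cones about its unstable bundle, we obtain a time $\tau>0$, a compact neighborhood $\mathcal K\subset\{|\zeta|<2\}$ of $\Lambda$ and a continuous field of closed cones on $\mathcal K$ such that

- $G^\tau$ maps $\mathcal K$ into its interior;
- $DG^\tau$ maps each nonzero vector of a cone into the interior of the cone at the image point, and stretches it by a factor greater than 2.

These conditions are open in the $C^1$ topology. Put $k=\lfloor\tau/h\rfloor$. Convergence of Euler's method for the equation $\dot\zeta=G(\zeta)$ together with its variational equation gives $E_h^k\to G^\tau$ in $C^1(\mathcal K)$ as $h\to0$.

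Choose $a$ so small that $2a^{1/p}<\eta$ and that $E_h^k$ satisfies both conditions for all $0<h\le a$. By Proposition 4.2(a) we may also require that $E_h$ maps the ball $\mathcal D=\{|\zeta|\le2\}$ into its interior for these $h$. Put $c=a\tau^{-1}\log2$, so that $k^{-1}\log2\ge c(1-\beta)$.

For $\zeta\in\mathcal K$ we have $\|DE_h^{lk}(\zeta)\|\ge2^l$ for all $l$. Since $DE_h$ is bounded on $\mathcal D$, it follows that

$$\liminf_{t\to\infty}t^{-1}\log\|DE_h^t(\zeta)\|\ge k^{-1}\log2.$$

By (14), $DE_h^t$ is a block of $DT_\beta^t$. This proves (b) on the set $\mathcal I\times h^{1/p}\operatorname{int}\mathcal K$.

For (c) we use Yomdin's theorem [16]: the topological entropy of a $C^\infty$ self-map of a compact manifold is at least the exponential growth rate of the lengths of the iterates of any $C^\infty$ curve. Regard $\mathcal D$ as a subset of the sphere $\mathbb S^4$. Let $\chi:\mathbb S^4\to\mathcal D$ be a smooth map equal to the identity on $E_h(\mathcal D)\cup\mathcal K$. The map $E_h\circ\chi$ takes values in $E_h(\mathcal D)$ and agrees there with $E_h$. Its entropy is therefore at most that of $E_h|_{\mathcal D}$.

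A short segment in $\mathcal K$ tangent to the cones at least doubles its length in every $k$ steps. So the entropy of $E_h|_{\mathcal D}$ is at least $k^{-1}\log2$. By (7) and (14), the compact set $[-\frac18,\frac98]\times h^{1/p}\mathcal D\subset X$ is forward invariant under $T_\beta$, and $E_h|_{\mathcal D}$ is a factor of the restriction of $T_\beta$ to it. This proves (c). ∎

With a nonconstant $\Gamma$ we can also prescribe the discount factors at which stable paths are present.

**Theorem 4.3.** *Let $O_-$ and $O_+$ be disjoint open subsets of $(0,1)$. There is a problem with $n=3$ and $f\in C^\infty$, satisfying* **Q1**, **Q2**, **Q3′**, **Q4**, **Q5**, *which has a unique optimal steady state $\bar x_\beta$ for every $\beta\in(0,1)$ and the following properties.*

(a) *For $\beta\in O_-$ all optimal paths converge to $\bar x_\beta$ exponentially.*

(b) *For $\beta\in O_+$ no optimal path with $y_0\ne0$ converges.*

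(c) *For all other $\beta\in(0,1)$ all optimal paths converge to $\bar x_\beta$, but none with $y_0\ne0$ does so exponentially.*

*Proof.* Every open subset of $\mathbb R$ is the positivity set of a nonnegative $C^\infty$ function. Hence there is $\alpha\in C^\infty(\mathbb R)$ such that $\alpha(1-\beta)$ is negative on $O_-$, positive on $O_+$ and zero elsewhere. Take $\mathbb R^N=\mathbb C$, $p=4$, $V=V_0$ and

$$\Gamma(\varepsilon)=\frac{\lambda(\varepsilon)-1}\varepsilon,\qquad\lambda(\varepsilon)=e^{a\varepsilon(\alpha(\varepsilon)+i)}.$$

The function $\Gamma$ extends smoothly to $\varepsilon=0$ and tends to $0$ in $C^2[-1,2]$ as $a\to0$. For small $a>0$, Theorem 3.1 applies and (6) gives $y'=(\lambda-|y|^4)y$. Since $\lambda$ is not real, the only fixed point of this map is $0$. Furthermore,

$$|y'|^2=\big(|\lambda|^2-|y|^4(2\operatorname{Re}\lambda-|y|^4)\big)|y|^2,$$

where $1\le2\operatorname{Re}\lambda-|y|^4\le3$ for small $\eta$ and $a$.

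If $|\lambda|<1$, then $y_t\to0$ exponentially. If $|\lambda|=1$ and $y_0\ne0$, then $|y_t|$ decreases to $0$ while $|y_{t+1}|/|y_t|\to1$. All assertions now follow from Corollary 2.1, whose part (c) covers $|\lambda|>1$. ∎

## 5. Concluding remarks

The exceptional point in **Q3′** cannot be removed. Without it **Q3** holds, and the stable paths obtained in [3] for $\beta$ near 1 are optimal by concavity. In our problems the Hessian is negative definite at the steady state $\bar x_\beta$ for every $\beta<1$, since $\bar x_\beta\neq0$. So checking definiteness at all the discounted steady states does not replace checking it at $\beta=1$. By Theorem 4.3, stability can even be gained and lost infinitely often as $\beta\to1$.

There is no conflict with McKenzie's neighborhood turnpike theorem [8], which confines optimal paths eventually to a neighborhood of the steady state that shrinks as $\beta\to1$. By (8), in our problems its radius is $O((1-\beta)^{1/p})$. Theorem 4.1 shows how little is implied about the motion inside it.

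The closest earlier results are those of Nishimura, Sorger and Yano [12], Nishimura and Yano [13], and Mitra and Sorger [10]. They obtain chaos under arbitrarily mild discounting, already with one state variable, but in a model adapted to the discount factor. Theorem 4.2 reverses the order of the quantifiers. Weitzman's example (see [9]) is a fixed model with optimal cycles of period two for all discount factors, but its utility is not strictly concave. We know of no earlier fixed, strictly concave model that is chaotic for all $\beta$ near 1. For strongly concave models, Montrucchio and Sorger [11] bound the entropy from above by a multiple of $\log(1/\beta)$. Our lower bound has the same order as $\beta\to1$.

Two ideas in the proofs are borrowed. Writing the cost as a Bellman residual plus a squared deviation from the intended policy is the device of Boldrin and Montrucchio [2] for a single discount factor. Realizing complicated dynamics by maps close to the identity goes back to Ruelle and Takens [14]; see also [1]. The additions here are the envelope over all discount factors in (4) and the degenerate concavity estimate (9).

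Our problems are built for the purpose, and we make no claim that they are typical. We also do not know whether the dimension five in Theorem 4.2 can be lowered.
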